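\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CX}{C^{\mathrm{XHS}}}

\title{Optimal Regret for Dueling Bandits with Qualitative Feedback\\
on Any Number of Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{qualitative dueling bandit (QDB)} problem, in which each of $K$ arms returns one of $L$ ordered labels and regret is measured against the Condorcet winner. Xu, Honda and Sugiyama proved a logarithmic regret bound whose remainder is exponential in both $K$ and $L$. We give a parameter-free algorithm with expected regret at most $C^*\log T+\tilde O(H\sqrt{K\log T})$ for every instance with positive gaps and every horizon $T$. Here $C^*$ is the optimal constant, which can be arbitrarily smaller than theirs, $H$ is the sum of the inverse gaps, and $\tilde O$ hides only a universal multiple of $\log^4(H\log T)$. The remainder depends neither on $L$ nor on the smallest label probability. We prove that a remainder of this order is unavoidable already for $L=4$. The same algorithm has the minimax optimal regret $O(\sqrt{KT})$.
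\end{abstract}

\section{Introduction}

In the stochastic multi-armed bandit (MAB) problem, an agent pulls one of $K$ arms in each of $T$ rounds and collects numeric rewards. The best possible regret on a fixed instance grows like a constant times $\log T$ \citep{LR85}. The dueling bandit (DB) problem \citep{Yue12} replaces the rewards by noisy comparisons of two arms, and so covers applications in which outcomes can be ranked but not added.

The qualitative dueling bandit (QDB) problem \citep{BF13,XHS19} lies between the two. A pull returns one of $L$ ordered labels, such as a relevance grade or the severity of a side effect. One arm beats another if its label is more likely to be the higher of the two than the lower. The agent competes with the \emph{Condorcet winner}, the arm that no other arm beats.

The main theorem of \citet{XHS19} bounds the expected regret of their Thompson Condorcet sampling by
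\begin{equation}\label{eq:xhs}
(1+\varepsilon)\,\CX\log T+O\big((\log\log T)^2\big)+O\big(\varepsilon^{-2L}\big),
\end{equation}
where $\CX$ is an instance-dependent constant recalled in Section~\ref{sec:form}. The explicit form of this bound also has a factor $4^K$, and the algorithm needs an initial exploration period whose length depends on the unknown distributions. This raises two questions: whether the leading constant is the right one, and how large the remainder has to be.

In this paper, we answer both, the second up to logarithmic factors. Let $C^*$ be the constant in the lower bound of \citet{GL97}, and let $H$ be the sum of the inverse gaps. We propose an algorithm whose regret exceeds $C^*\log T$ by at most a universal constant times
\[
H\min\big\{\log T,\sqrt{K\log T}\big\}\,\log^4(H\log T).
\]
We have $C^*\le\CX$, and the ratio $\CX/C^*$ is unbounded as soon as $K\ge3$ and $L\ge4$. The number of levels does not appear in the remainder. The guarantee therefore holds even on a scale so fine that the agent never sees a label twice. We also show that, without the last logarithmic factor and with a small enough constant, no algorithm satisfies such a bound.

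Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:form} sets up the problem. Section~\ref{sec:upper} presents the algorithm and its regret bound, and Section~\ref{sec:lower} the lower bound on the remainder. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

Two bodies of work bear on our result. The first concerns the DB problem, surveyed by \citet{Bengs21}. \citet{Komiyama15} determined its optimal leading constant under a Condorcet winner. \citet{SG22} obtained regret $O(H\log T)$ and $O(\sqrt{KT})$ with one algorithm, Versatile-DB. These methods apply to the QDB problem by simulating duels, and their bounds do not involve $L$. However, simulating duels discards the labels, and \citet{XHS19} showed that this can cost an arbitrarily large factor in the leading term. We know of no later improvement of \eqref{eq:xhs} specific to the QDB problem.

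The second concerns structured bandits, where the optimal constant is the value of an optimization problem \citep{GL97}. \citet{Combes17} and \citet{DM23} approach this value asymptotically in general models, under regularity conditions. Finite-time bounds are known for one-parameter exponential families \citep{Degenne20} and, together with worst-case guarantees, for linear models \citep{Tirinzoni20,Kirschner21}. The closest general result is that of \citet{WF23}, who also show that learning the optimal allocation has an unavoidable cost. Their remainder involves an allocation-estimation coefficient, covering numbers of the model class, and regularity constants of the likelihood. The QDB class has dimension $K(L-1)$ and unbounded log-likelihood ratios, so this theory does not give a bound uniform in $L$.

In view of these results, reaching $C^*$ in the limit is not our main contribution. What is new is a remainder that depends only on $K$, $H$ and $T$, and a proof that its order is optimal up to logarithms.

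We use several ideas from this literature. Switching between exploration and exploitation by a test follows \citet{Combes17}. Estimating the lower-bound program optimistically, with confidence sets indexed by the number of exploration steps, follows \citet{Degenne20}; optimistic programs also appear in \citet{AD14}. Minimizing the divergence over a neighborhood of the empirical distribution goes back to the asymptotic test of \citet{ZG91}. Two inequalities proved here remove the dependence on $L$: a finite-sample bound for such a test (Lemma~\ref{lem:sanov}), and a stability property of the divergence under stochastic dominance (Lemma~\ref{lem:transfer}). The latter uses the concave majorant of \citet{Grenander56}.

\section{Problem Formulation}\label{sec:form}

Let $K,L\ge2$, let $\cP_L$ be the set of distributions on $[L]=\{1,\dots,L\}$, and let $\delta_k$ be the point mass at $k$. An \emph{instance} is a tuple $P=(P_1,\dots,P_K)\in\cP_L^K$. In round $t$ the agent pulls an arm $a_t$ and sees a fresh sample from $P_{a_t}$. For independent $X\sim p$ and $Y\sim q$, put
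\[
g(p,q)=\PP[X>Y]+\tfrac12\PP[X=Y]-\tfrac12 .
\]
This function is bilinear and skew-symmetric. An arm $*$ is a \emph{Condorcet winner} if all gaps $\Delta_j=\Delta_j(P)=g(P_*,P_j)$ are nonnegative. The regret is $R_T=\sum_{t\le T}\Delta_{a_t}$. We call the instance \emph{strict} if $\Delta_j>0$ for all $j\ne *$, and then write
\[
H=\sum_{j\ne *}\frac1{\Delta_j}.
\]
Since gaps are at most $1/2$, we have $H\ge K$.

Let $\KL$ denote the Kullback--Leibler divergence. The constant in \eqref{eq:xhs} is
\[
\CX=\sum_{i\ne*}\frac{\Delta_i}{\kappa_i},\qquad
\kappa_i=\min\{\KL(P_i,q): g(q,P_*)\ge0\}.
\]
It is the price of checking that no arm beats the winner. The agent needs less than this: an arm is ruled out once \emph{some} arm is known to beat it.

To express this, let $P$ be strict and $\tau\ge0$. Let $\cA(P,\tau)$ be the set of tuples $(Q_j)_{j\ne*}$ with all $\KL(P_j,Q_j)$ finite, for which some arm $i\ne*$, the \emph{challenger}, satisfies
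\[
g(Q_i,P_*)\ge-\tau\qquad\text{and}\qquad g(Q_i,Q_j)\ge0\ \text{ for all }j\ne* .
\]
Define the feasible allocations and their least cost by
\[
\cX(P,\tau)=\Big\{x\in[0,\infty)^{[K]\setminus\{*\}}:\ \sum_{j\ne*}x_j\KL(P_j,Q_j)\ge1\ \ \forall Q\in\cA(P,\tau)\Big\},
\qquad
C_\tau=\inf_{x\in\cX(P,\tau)}\sum_{j\ne*}x_j\Delta_j .
\]
The Graves--Lai constant of the QDB problem is $C^*=C^*(P)=C_0$.

Logarithms are natural, and $\log_+=\max\{\log,0\}$. The letter $c$ denotes a positive universal constant whose value may change from line to line.

\section{Qualitative Dueling Bandit with the Optimal Constant}\label{sec:upper}

In this section, we describe an algorithm called \emph{optimistic Condorcet planning} and bound its regret. It uses neither the horizon nor any knowledge of the instance.

For $p\in\cP_L$ let $F_p(k)=\sum_{l\le k}p(l)$. We measure estimation error by the largest Hellinger distance over all ways of cutting the scale in two:
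\[
d(p,q)=\max_{k\in[L]}h\big(F_p(k),F_q(k)\big),\qquad
h(u,v)^2=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2 .
\]
The algorithm keeps a clock $t$, a counter $s$ of exploration steps, and a vector $y$ of quotas. Let $N_j$ be the number of recorded observations of arm $j$, and let $\hat P_j$ be their empirical distribution. There are four ingredients.

\paragraph{Test.} With $r_n=5\log(4n)/\sqrt n$, let
\[
J_n(p,q)=n\min\{\KL(\pi,q):\pi\in\cP_L,\ d(\pi,p)\le r_n\}.
\]
Arm $i$ is \emph{rejected} at the current step if every instance $Q$ in which $i$ is a Condorcet winner satisfies
\begin{equation}\label{eq:test}
\sum_{j=1}^K\big(J_{N_j}(\hat P_j,Q_j)-2\log N_j\big)_+>\log t+2K .
\end{equation}

\paragraph{Candidates.} Let $\eta_j=6\sqrt{\log(sN_j)/N_j}$. Let $U$ be the set of arms $j$ such that $g(\hat P_i,\hat P_j)\le\eta_i+\eta_j$ for all $i$. If there is no such arm, let $U=[K]$.

\paragraph{Plan.} Suppose that $U=\{a\}$. Call a pair $(P',x)$ \emph{admissible} if $P'$ is a strict instance with winner $a$, if $d(P'_j,\hat P_j)\le\eta_j$ for all $j$, and if $x\in\cX(P',t^{-1/4})$. A \emph{plan} is an admissible pair whose cost $\sum_{j\ne a}x_j\Delta_j(P')$ is within $1/t$ of the infimum over admissible pairs. If there is no admissible pair, we take $x_j=1$ for $j\ne a$. We always set $x_a=0$. Note that $x\ne0$, because $\cA(P',\tau)$ is nonempty for $\tau>0$: give every arm the same fully supported distribution close to $\delta_L$.

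\paragraph{Guard.} A duel can be simulated by two pulls, with ties broken by a fair coin. We run Versatile-DB on such duels, and do not record the observations it uses. We need only the following guarantee.

\begin{prop}[Theorem 3 and Corollary 1; \citealp{SG22}]\label{prop:vdb}
If a Condorcet winner exists, the expected sum of the gaps of the arms in the first $n$ duels of Versatile-DB is at most $c\sqrt{Kn}$ for every $n\ge1$. On a strict instance it is also at most $cH\log(2n)$.
\end{prop}

\begin{algorithm}[t]
\caption{Optimistic Condorcet planning}\label{alg}
\textbf{Warm-up:} run Versatile-DB for $2^K$ duels, then restart it\;
Pull each arm once; set $s\leftarrow K$ and $y\leftarrow0$; let $t$ count all pulls made after the warm-up\;
\While{true}{
\uIf{exactly one arm is not rejected}{\textbf{Exploit:} pull that arm\;}
\uElseIf{$t\le s^2$}{\textbf{Guard:} play the next duel of Versatile-DB\;}
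\uElseIf{$|U|\ge2$}{\textbf{Eliminate:} pull an arm of $U$ with the smallest $N_j$; set $s\leftarrow s+1$\;}
\uElseIf{$t\le s^{32}$}{\textbf{Wait:} pull the only arm of $U$\;}
\Else{\textbf{Plan:} choose a plan $(P',x)$ and set $y\leftarrow y+x/\|x\|_\infty$\;
Pull once each arm $j$ with $N_j<y_j+1$; set $s\leftarrow s+1$\;}
}
\end{algorithm}

Algorithm~\ref{alg} combines these ingredients. A Plan step may pull no arm, but it raises $\sum_jy_j$ by at least one, so the loop cannot stall. For $T\ge3$ write
\[
\lambda=\log(H\log T),\qquad \psi=\min\big\{\log T,\sqrt{K\log T}\big\}.
\]

\begin{thm}\label{thm:upper}
There is a universal constant $c$ such that, for all $K,L\ge2$, all $T\ge3$ and every strict instance, optimistic Condorcet planning satisfies
\begin{align}
\E[R_T]&\le\Big(\sqrt{C^*\log T}+c\sqrt{KH}\,\lambda^2\Big)^2,\label{eq:main}\\
\E[R_T]&\le C^*\log T+cH\psi\lambda^4 .\label{eq:main2}
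\end{align}
On every instance with a Condorcet winner, strict or not, it also satisfies $\E[R_T]\le c\sqrt{KT}$.
\end{thm}

We prove this in Appendix~\ref{app:upper}. The last bound is minimax optimal for $T\ge K$, since $L=2$ gives the Bernoulli MAB problem \citep{Auer02}. The following form can be compared term by term with \eqref{eq:xhs}.

\begin{cor}\label{cor:eps}
If the instance is strict and $C^*>0$, then for all $\varepsilon\in(0,1]$ and $T\ge3$,
\[
\E[R_T]\le(1+\varepsilon)\,C^*\log T+c\,\frac{KH}{\varepsilon}\log^4\frac{H^2}{\varepsilon C^*}.
\]
\end{cor}

The reason that $L$ drops out is as follows. A divergence $\KL(P_j,Q_j)$ cannot be estimated from a number of samples independent of $L$. However, a challenger remains a winner when its distribution is moved up and the others are moved down. It therefore suffices to consider alternatives with monotone likelihood ratios. Expectations of monotone functions are controlled by $d$, and in this metric the empirical distribution converges at a rate free of $L$.

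The leading constant cannot be lowered. Call an algorithm \emph{consistent} if $\E[R_T]=o(T^\alpha)$ for every $\alpha>0$ on every strict instance in $\cP_L^K$.

\begin{prop}[Adapted from \citealp{GL97}]\label{prop:gl}
Every consistent algorithm satisfies $\liminf_{T\to\infty}\E[R_T]/\log T\ge C^*$ on every strict instance.
\end{prop}

Appendix~\ref{app:lower} includes the short proof. To compare $C^*$ with $\CX$, consider, for $K\ge3$, $L\ge4$ and $0<\Delta\le w\le1/4$, the instance
\begin{equation}\label{eq:example}
P_1=\delta_3,\qquad P_2=(\tfrac12+\Delta)\delta_1+(\tfrac12-\Delta)\delta_L,\qquad
P_j=W_w:=(1-w)\delta_2+w\delta_L\quad(j\ge3).
\end{equation}
Arm 1 is the winner, $\Delta_2=\Delta$, and $\Delta_j=\frac12-w$ for $j\ge3$. When $\Delta\ll w$, arm 2 nearly ties with the winner but loses by a much larger margin to the arms $j\ge3$, which we call \emph{witnesses}.

\begin{lem}\label{lem:compare}
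Every strict instance has $C^*\le\CX\le H/2$, and $C^*=\CX$ if $K=2$ or $L\le3$. The instance \eqref{eq:example} has $C^*\le132/w+4K$ and $\CX\ge1/(4\Delta)$.
\end{lem}

The proof is at the end of Appendix~\ref{app:upper}. Letting $\Delta\to0$ with $w$ fixed shows that Theorem~\ref{thm:upper} improves the leading term of \eqref{eq:xhs} by an unbounded factor for every $K\ge3$ and $L\ge4$.

\section{Qualitative Dueling Bandit beyond the Leading Term}\label{sec:lower}

In this section, we show that the remainder in \eqref{eq:main2} is optimal up to the factor $\lambda^4$. In particular, the factor $\sqrt K$ is needed although $H$ is already a sum over the arms.

\begin{thm}\label{thm:lower}
There are universal constants $c_0,c_1>0$ with the following property. Let $K\ge4$, $L\ge4$ and $T\ge K^{c_1}$. For every algorithm, even one that knows $T$, there is a strict instance with $\Delta_j\ge(K\log T)^{-4}$ for all $j\ne*$ on which
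\[
\E[R_T]>C^*\log T+c_0H\psi .
\]
\end{thm}

We prove this in Appendix~\ref{app:lower}. On these instances $\lambda\le c\log(K\log T)$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor polylogarithmic in $K$ and $\log T$. The theorem concerns bounds that hold uniformly over instances; on a particular instance the remainder may be smaller.

The proof starts from \eqref{eq:example} and makes one witness more informative than the others by a factor $1+\theta$, with $\theta$ of order $\psi/\log T$. The optimal allocation puts almost all witness pulls on that arm. An agent that spends only the optimal order of pulls cannot find it, and so pays about $\theta C^*\log T$ more.

\section{Conclusions}

We determined the regret of the QDB problem with a Condorcet winner: the leading term exactly, and the uniform remainder up to logarithmic factors. The exponential dependence on $K$ in \eqref{eq:xhs} can be made polynomial, and the dependence on $L$ can be removed.

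Our results are statistical. The test and the plan involve nonconvex optimization, for which we claim no polynomial running time, and the universal constants are large. Thompson Condorcet sampling is much easier to implement, and we improve on its guarantee without making a claim about its actual regret. An efficient algorithm with the bound of Theorem~\ref{thm:upper}, the exact logarithmic factor, and an analogue for the Borda winner remain open.

\appendix

\section{Preliminaries}\label{app:prelim}

This appendix collects elementary facts and then proves three inequalities that do not depend on $L$.

Let $\kl$ be the binary divergence, and put $\|p-q\|=\max_k|F_p(k)-F_q(k)|$. Write $p\succeq q$ if $F_p\le F_q$. We have $g(p,q)+\frac12=\sum_kp(k)\frac{F_q(k)+F_q(k-1)}2$. Together with skew-symmetry, this shows that $g$ is nondecreasing in $p$ and nonincreasing in $q$ for the order $\succeq$, and that
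\begin{equation}\label{eq:lip}
|g(p,q)-g(p',q')|\le\|p-p'\|+\|q-q'\| .
\end{equation}
The function $d$ is a metric, $d^2$ is convex in each argument, and $d^2\le2$. The standard inequalities $|u-v|\le h(u,v)\le\sqrt{\kl(u,v)}$, data processing and Pinsker's inequality give
\begin{equation}\label{eq:metrics}
\|p-q\|\le d(p,q)\le\sqrt{\KL(p,q)},\qquad 2\|p-q\|^2\le\KL(p,q).
\end{equation}

Let $\rho=1-P_*(L)$. For $\sigma\in(0,\frac12]$ put $p^\uparrow=(1-\sigma)p+\sigma\delta_L$ and $q^\downarrow=(1-\sigma)q+\sigma\delta_1$. Bilinearity gives
\begin{equation}\label{eq:mix}
g(p^\uparrow,q^\downarrow)\ge(1-\sigma)^2g(p,q)+\frac{\sigma^2}2,\qquad
g(p^\uparrow,P_*)=(1-\sigma)g(p,P_*)+\frac{\sigma\rho}2 .
\end{equation}
Since $-\log(1-\sigma)\le2\sigma$, every $\nu\in\cP_L$ satisfies
\begin{equation}\label{eq:mixkl}
\KL\big(p,(1-\sigma)q+\sigma\nu\big)\le\KL(p,q)+2\sigma .
\end{equation}

The first inequality is a standard union bound for a statistic of the type studied by \citet{BJ79}.

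\begin{lem}\label{lem:conc}
Let $\hat p$ be the empirical distribution of $n$ independent draws from $p$, or of $n$ draws without replacement from a population with empirical distribution $p$. Then $\PP[d(\hat p,p)>\epsilon]\le2ne^{-n\epsilon^2}$ for all $\epsilon>0$.
\end{lem}

\begin{proof}
For $m\in[n]$, let $k_m$ be the largest $k$, if there is one, with $F_p(k)<m/n$ and $h(m/n,F_p(k))>\epsilon$. If some such $k$ has $F_{\hat p}(k)=m/n$, then $F_{\hat p}(k_m)\ge m/n$. The Chernoff bound holds for both sampling schemes \citep[Theorems 1 and 4]{Hoeffding63}, and shows that this has probability at most $\exp(-n\,\kl(m/n,F_p(k_m)))\le e^{-n\epsilon^2}$. Sum over $m$, and treat downward deviations symmetrically.
\end{proof}

The second inequality makes the test \eqref{eq:test} valid.

\begin{lem}\label{lem:sanov}
If $\hat p$ is the empirical distribution of $n$ independent draws from $q$, then $\E[\exp J_n(\hat p,q)]\le2$.
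\end{lem}

\begin{proof}
We use the following bound of \citet[Theorem 1]{Csiszar84}. For a closed convex set $\mathcal S\subseteq\cP_L$, the empirical distribution of $m$ independent draws from $q$ lies in $\mathcal S$ with probability at most $\exp(-m\min_{\pi\in\mathcal S}\KL(\pi,q))$.

Split $[n]$ into the blocks $B_0=\{1\}$ and $B_b=(2^{b-1},2^b]\cap[n]$ for $1\le b\le\lceil\log_2n\rceil$. Let $n_b$ be the size of $B_b$, so that $n_b\le2n_{b-1}$, and let $p_b$ be the empirical distribution on $B_b$. Put $z=\log(4n)$ and $\epsilon_b=\sqrt{z/n_b}$. Define
\[
\mathcal S_0=\cP_L,\qquad \mathcal S_b=\{\pi:d(\pi,p_{b-1})\le\epsilon_{b-1}+\epsilon_b\}\quad(b\ge1),
\]
and let $\pi_b$ minimize $\KL(\cdot,q)$ on $\mathcal S_b$. The minimum is almost surely finite, since $p_{b-1}\in\mathcal S_b$. Each $\mathcal S_b$ is closed, convex and determined by the earlier blocks. Applying Csisz\'ar's bound block by block shows that
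\[
M=\prod_b\mathbf 1[p_b\in\mathcal S_b]\,e^{n_b\KL(\pi_b,q)}
\]
has $\E[M]\le1$.

Let $G$ be the event that $d(p_b,\hat p)\le\epsilon_b$ for all $b$. Given $\hat p$, each block is a sample without replacement. Lemma~\ref{lem:conc} therefore gives $\PP[G\mid\hat p]\ge1-\sum_b2n_be^{-z}=\frac12$.

On $G$ all the indicators equal one. By convexity, $M\ge e^{n\KL(\bar\pi,q)}$ for $\bar\pi=\sum_bn_b\pi_b/n$. On $G$ we also have $d(\pi_b,\hat p)\le2\epsilon_{b-1}+\epsilon_b\le(2\sqrt2+1)\epsilon_b$ for $b\ge1$. Hence $n_bd(\pi_b,\hat p)^2\le15z$, and this holds for $b=0$ as well. There are at most $z/\log2$ blocks, so convexity of $d^2$ gives $n\,d(\bar\pi,\hat p)^2\le25z^2$. Thus $d(\bar\pi,\hat p)\le r_n$ and $M\ge e^{J_n(\hat p,q)}$ on $G$. It follows that $1\ge\E[M\mathbf 1_G]\ge\frac12\E[e^{J_n(\hat p,q)}]$.
\end{proof}

The third inequality says that a small change in the first argument of the divergence can be offset by moving the second argument in a prescribed direction.

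\begin{lem}\label{lem:transfer}
Let $q\in\cP_L$ have full support, with $q(1),q(L)\ge e^{-\Lambda}$ for some $\Lambda\ge2$. Let $\epsilon>0$ and $d(p,p')\le\epsilon$. Then there are $q^+\succeq q\succeq q^-$ such that
\[
\sqrt{\KL(p',q^\pm)}\le\sqrt{\KL(p,q)}+8\epsilon\sqrt{\Lambda\log(e+\Lambda/\epsilon)} .
\]
\end{lem}

\begin{proof}
Reversing the order of the labels preserves $d$, so it suffices to construct $q^+$.

Take the least concave majorant of the points $(F_q(k),F_{p'}(k))$, $0\le k\le L$, and let $\phi(k)$ be its slope on $[F_q(k-1),F_q(k)]$. Then $\phi$ is nonnegative and nonincreasing. If $I$ is a maximal interval of labels on which $\phi$ has a constant value $\phi_I$, then $p'(I)=\phi_Iq(I)$, and $p'(I')\le\phi_Iq(I')$ for every initial segment $I'$ of $I$. In particular, $\E_q\phi=1$ and $\phi\le1/q(1)\le e^\Lambda$.

Set $q^+=p'/\phi$ where $\phi>0$, and $q^+=q$ where $\phi=0$. Then $q^+(I)=q(I)$ and $q^+(I')\le q(I')$, so $q^+\succeq q$. Moreover, $p'$ vanishes where $\phi=0$, and
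\[
\KL(p',q^+)=\E_{p'}\log\phi,\qquad \E_{p'}[1/\phi]\le1 .
\]

Let $\omega=\log(e+\Lambda/\epsilon)$, $f=\max\{\log\phi,-2\omega\}$ and $A=\E_{p'}f\ge\KL(p',q^+)$. Since $\E_qe^f\le1+\epsilon^2$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
\KL(p,q)\ge\E_pf-\log\E_qe^f\ge\E_pf-\epsilon^2 .
\end{equation}
For all real $x$ we have $e^{-x}-1+x\ge x^2/(2+x_+)$. As $f\le\Lambda$ and $\E_{p'}e^{-f}\le1$, this yields $\E_{p'}f^2\le2\Lambda A$.

Because $f$ is monotone, each set $I$ of the form $\{f>x\}$ or $\{f<-x\}$ is an initial or final segment of $[L]$. For such a set $|\sqrt{p(I)}-\sqrt{p'(I)}|\le\epsilon$, and so
\[
p'(I)-p(I)\le2\epsilon\sqrt{p'(I)},\qquad p(I)-p'(I)\le2\epsilon\sqrt{p'(I)}+\epsilon^2 .
\]
Put $G(x)=p'(\{|f|>x\})$ and $B=\Lambda+2\omega$. Integrating the first bound over the sets $\{f>x\}$ and the second over the sets $\{f<-x\}$ gives
\[
A-\E_pf\le4\epsilon\int_0^B\sqrt{G(x)}\,dx+2\omega\epsilon^2 .
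\]
We have $B/\epsilon\le e^\omega(1+\omega)\le e^{2\omega}$ and $\int_0^\infty2xG(x)\,dx=\E_{p'}f^2$. Splitting the integral at $\epsilon$ and using the Cauchy--Schwarz inequality,
\[
\int_0^B\sqrt{G(x)}\,dx\le\epsilon+\sqrt{\E_{p'}f^2\cdot\tfrac12\log_+(B/\epsilon)}\le\epsilon+\sqrt{2\Lambda\omega A}.
\]
With \eqref{eq:dv}, we obtain $A\le\KL(p,q)+7\omega\epsilon^2+4\epsilon\sqrt{2\Lambda\omega A}$. Hence
\[
\sqrt A\le\sqrt{\KL(p,q)}+\epsilon\sqrt{7\omega}+4\epsilon\sqrt{2\Lambda\omega}\le\sqrt{\KL(p,q)}+8\epsilon\sqrt{\Lambda\omega}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We begin with the price of the slack $\tau$ in the plan. We use the bound $C^*\le H/2$ of Lemma~\ref{lem:compare}, whose proof does not depend on the rest of this appendix.

\begin{lem}\label{lem:cost}
Let $P$ be strict. If $\rho=0$ then $C^*=0$, and otherwise $C^*\log(1/\rho)\le H\log(6H)$. Moreover,
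\[
C_\tau\le C^*+\frac{2K}{\log(1/\tau)}\qquad\text{for }0<\tau\le(2H)^{-8}.
\]
\end{lem}

\begin{proof}
We first show that, for $\tau\ge0$ and $\theta>0$,
\begin{equation}\label{eq:top}
C_\tau\le K/\log(1/\theta)\qquad\text{whenever }\max\{\rho,\tau\}\le\theta\le(6H)^{-2}.
\end{equation}
Let $i$ be a challenger of $Q\in\cA(P,\tau)$. Since $\|P_*-\delta_L\|=\rho$, \eqref{eq:lip} gives $v:=1-Q_i(L)=2g(\delta_L,Q_i)\le4\theta$. Also $u:=1-P_i(L)=2g(\delta_L,P_i)\ge2\Delta_i$. Therefore $u/(ev)\ge1/(6H\theta)\ge\theta^{-1/2}$, and
\[
\KL(P_i,Q_i)\ge\kl(u,v)\ge u\log\frac u{ev}\ge\Delta_i\log\frac1\theta .
\]
So $x_i=1/(\Delta_i\log(1/\theta))$ is feasible, which proves \eqref{eq:top}.

If $\rho=0$, take $\tau=0$ and let $\theta\to0$. If $0<\rho\le(6H)^{-2}$, take $\tau=0$ and $\theta=\rho$. If $\rho>(6H)^{-2}$, use $C^*\le H/2$. This proves the first claim.

For the second claim, the case $\rho\le\sqrt\tau$ follows from \eqref{eq:top} with $\theta=\sqrt\tau$. So let $\rho>\sqrt\tau$, let $x\in\cX(P,0)$, and let $Q\in\cA(P,\tau)$ have challenger $i$. If $x_i\ge2H^2$, then \eqref{eq:lip} and \eqref{eq:metrics} give $x_i\KL(P_i,Q_i)\ge4H^2(\Delta_i-\tau)^2\ge1$. Otherwise, replace $Q_i$ by $Q_i^\uparrow$ with $\sigma=2\sqrt\tau$. By \eqref{eq:mix} the result lies in $\cA(P,0)$, so \eqref{eq:mixkl} gives $\sum_jx_j\KL(P_j,Q_j)\ge1-8H^2\sqrt\tau$. Hence
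\[
C_\tau\le\frac{C^*}{1-8H^2\sqrt\tau}\le C^*+8H^3\sqrt\tau\le C^*+\tau^{1/8}\le C^*+\frac3{\log(1/\tau)} .\qedhere
\]
\end{proof}

Next we isolate the randomness in a single variable. We may assume that the recorded pulls of arm $j$ read successive entries of an i.i.d.\ sequence, with empirical distribution $\hat P_{j,n}$ after $n$ entries, and that the two runs of Versatile-DB use separate sequences. All these sequences are independent.

\begin{lem}\label{lem:xi}
Let $*$ be a Condorcet winner. There is a random variable $\xi\ge0$ with $\E[\xi^{32}]\le2$ such that:
\begin{enumerate}
\item[(i)] whenever $s>\xi$, we have $d(\hat P_j,P_j)\le\eta_j$ for all $j$, and $*$ satisfies the inequalities that define $U$;
\item[(ii)] whenever $t\ge\xi^{32}$, arm $*$ is not rejected;
\item[(iii)] the Exploit and Wait steps make at most $\xi^{32}$ pulls of arms other than $*$.
\end{enumerate}
\end{lem}

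\begin{proof}
Call an integer $s\ge K$ bad if $d(\hat P_{j,n},P_j)>6\sqrt{\log(sn)/n}$ for some $j$ and $n$. By Lemma~\ref{lem:conc}, this has probability at most $K\sum_n2n(sn)^{-36}\le3s^{-35}$. Let $s_0$ be the largest bad integer, or zero if there is none. Then $\E[s_0^{32}]\le\sum_{s\ge2}3s^{-3}\le1$.

The variables $Z_j=\sup_n(J_n(\hat P_{j,n},P_j)-2\log n)_+$ are independent. Lemma~\ref{lem:sanov} gives $\E[e^{Z_j}]\le1+\sum_n2n^{-2}\le e^2$. So $V=\exp(\sum_jZ_j-2K)$ has $\E[V]\le1$.

Put $\xi=\max\{s_0,V^{1/32}\}$. Claim (i) follows from \eqref{eq:lip} and \eqref{eq:metrics}. If $*$ is rejected, then \eqref{eq:test} with $Q=P$ gives $t<V$, which proves (ii). Finally, an Exploit step can pull another arm only if $t<\xi^{32}$, and a Wait step only if $t\le s^{32}\le\xi^{32}$. This proves (iii).
\end{proof}

Now fix $T\ge3$ and a strict instance, and consider only the steps of the loop that begin with $t<T$. Let $S$ be the value of $s$ after these steps, and put
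\[
\ell=\log(SH\log T),\qquad s_*=2\xi+c_*H ,
\]
where $c_*\ge2$ is a sufficiently large universal constant. A step is \emph{regular} if it begins with $s>s_*$. At most $s_*$ Eliminate and Plan steps are not regular. Lemmas~\ref{lem:elim}--\ref{lem:plan} hold on every sample path.

\begin{lem}\label{lem:elim}
There are at most $cH^2\ell$ regular Eliminate steps, and their total regret is at most $cH\ell$.
\end{lem}

\begin{proof}
Suppose that such a step pulls arm $a$. We have $*\in U$. Since $\log(sn)/n$ is nonincreasing in the integer $n$, the radius $\eta_a$ is the largest in $U$. Every $j\in U\setminus\{*\}$ satisfies $\Delta_j\le2(\eta_*+\eta_j)\le4\eta_a$, and at least one such $j$ exists.

Hence $N_a\le B\log(SN_a)$, where $B=576/\Delta_a^2$ if $a\ne*$ and $B=576H^2$ if $a=*$. This implies $N_a\le2B\log(2BS)\le cB\ell$. Summing over $a$ proves both claims.
\end{proof}

Number the regular Plan steps $u=1,\dots,m$. We write $t_u$, $s_u$, $N_j(u)$ and $\eta_j(u)$ for the values at the start of step $u$. In these steps $U=\{*\}$ and $t_u>s_u^{32}$.

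The pulls counted by $t_u$ that are not recorded pulls of $*$ come from the initialization, the Guard steps, the Eliminate and Plan steps, and Lemma~\ref{lem:xi}(iii). Their number is at most
\[
K+(s_u^2+2)+Ks_u+\xi^{32}\le s_u^{32}/2 .
\]
Consequently, for $j\ne*$,
\begin{equation}\label{eq:counts}
N_*(u)\ge t_u/2,\qquad N_j(u)\le s_u^{32},\qquad \eta_*(u)\le\eta_j(u)\le c\sqrt{\ell/N_j(u)},\qquad \eta_*(u)\le c\,t_u^{-1/3}.
\end{equation}

Since $t_u^{-1/4}\le(2H)^{-8}$, Lemma~\ref{lem:cost} shows that $\cX(P,t_u^{-1/4})$ is nonempty. Each of its elements forms an admissible pair with the true instance. The chosen plan $(P^u,x^u)$ therefore satisfies
\begin{equation}\label{eq:optimism}
\sum_{j\ne*}x^u_j\Delta_j(P^u)\le C^*+\frac{9K}{\log t_u},\qquad d(P^u_j,P_j)\le2\eta_j(u)\ \text{ for all }j .
\end{equation}

Define
\[
b_u=1/\|x^u\|_\infty,\qquad z^u_j=b_ux^u_j\in[0,1],\qquad \beta_v=\sum_{u\le v}b_u,\qquad Y^v_j=\sum_{u\le v}z^u_j\le S .
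\]
Every step begins with $N_j\ge y_j+1$, so $N_j(u)\ge\max\{1,Y_j^u\}$. Comparison with an integral gives
\begin{equation}\label{eq:sums}
\sum_{u\le v}\frac{z_j^u}{N_j(u)}\le1+\log S,\qquad \sum_{u\le v}\frac{z^u_j}{\sqrt{N_j(u)}}\le2\sqrt{Y_j^v}.
\end{equation}

The quantity $\beta_v$ is the amount of evidence that the first $v$ plans promise to deliver. The next lemma shows that it cannot be much larger than $\log t_v$ while the test is still undecided.

\begin{lem}\label{lem:info}
Let $\Lambda_v=\min\{\log t_v,\ \ell+\log(1/\rho)\}$. For every $v\le m$,
\[
\sqrt{\beta_v}\le\sqrt{\log t_v}+c\sqrt{K\Lambda_v\ell^3}.
\]
\end{lem}

\begin{proof}
Write $t=t_v$ and $N_j=N_j(v)$.

\emph{An alternative that survives the test.} Arm $*$ is not rejected and step $v$ is not an Exploit step, so some $i\ne*$ is not rejected either. Thus there are an instance $Q$ with Condorcet winner $i$, and distributions $\pi_j$ with $d(\pi_j,\hat P_j)\le r_{N_j}$, such that
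\[
\sum_j\big(N_j\KL(\pi_j,Q_j)-2\log N_j\big)_+\le\log t+2K .
\]
By \eqref{eq:counts}, $\sum_{j\ne*}N_j\KL(\pi_j,Q_j)\le\log t+cK\ell$. For the winner, \eqref{eq:metrics}, \eqref{eq:counts} and $K\le t^{1/32}$ give
\[
d(Q_*,P_*)\le\sqrt{\frac{3\log t+2K}{t/2}}+r_{N_*}+\eta_*(v)\le c\,t^{-1/3}.
\]
Hence $g(Q_i,P_*)\ge-c\,t^{-1/3}$.

\emph{Smoothing.} Put $\sigma=s_v^{-32}\ge1/t$ and $\gamma=\frac14\sigma^2\max\{\rho,1/t\}$. Let $\nu$ be the average of $\delta_1$, $\delta_L$ and the uniform distribution. Define
\[
\tilde Q_i=(1-\gamma)Q_i^\uparrow+\gamma\nu,\qquad \tilde Q_j=(1-\gamma)Q_j^\downarrow+\gamma\nu\quad(j\ne i,*).
\]
By \eqref{eq:lip} and \eqref{eq:mix}, for $j\ne i,*$,
\begin{equation}\label{eq:smooth}
g(\tilde Q_i,\tilde Q_j)\ge\frac{\sigma^2}2-2\gamma\ge0,\qquad
g(\tilde Q_i,P_*)\ge-c\,t^{-1/3}+\frac{\sigma\rho}2-\gamma\ge-c\,t^{-1/3}-\frac1t .
\end{equation}
Let $k_j=\KL(\pi_j,\tilde Q_j)$. Since $N_j\sigma\le1$ for $j\ne*$, two applications of \eqref{eq:mixkl} give
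\begin{equation}\label{eq:kj}
\sum_{j\ne*}N_jk_j\le\log t+cK\ell .
\end{equation}
Each $\tilde Q_j$ has full support and mass at least $e^{-\Lambda}$ at both ends, where $\Lambda=\log(3/\gamma)$ satisfies $2\le\Lambda\le c\Lambda_v$.

\emph{Transfer to each plan.} For $u\le v$ and $j\ne*$,
\[
d(\pi_j,P_j^u)\le\epsilon_{j,u}:=r_{N_j}+\eta_j(v)+2\eta_j(u),\qquad
\epsilon_{j,u}^2\le\frac{c\ell^2}{N_j}+\frac{c\ell}{N_j(u)} .
\]
Since $\epsilon_{j,u}\ge S^{-16}$ and $\Lambda\le c\log T$, we have $\log(e+\Lambda/\epsilon_{j,u})\le c\ell$. Lemma~\ref{lem:transfer} now gives $Q^u_i\succeq\tilde Q_i$, and $Q_j^u\preceq\tilde Q_j$ for $j\ne i,*$, such that
\[
\sqrt{\KL(P_j^u,Q_j^u)}\le\sqrt{k_j}+c\,\epsilon_{j,u}\sqrt{\Lambda_v\ell}\qquad(j\ne*).
\]
Monotonicity of $g$ and \eqref{eq:smooth} give $g(Q_i^u,Q_j^u)\ge0$. Together with \eqref{eq:counts} and \eqref{eq:optimism}, they also give $g(Q_i^u,P_*^u)\ge-c\,t_u^{-1/3}$, with $c$ independent of $c_*$. This is at least $-t_u^{-1/4}$ once $c_*$ is large enough. Hence $Q^u\in\cA(P^u,t_u^{-1/4})$, and feasibility of $x^u$ yields
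\[
b_u\le\sum_{j\ne*}z_j^u\Big(\sqrt{k_j}+c\,\epsilon_{j,u}\sqrt{\Lambda_v\ell}\Big)^2 .
\]
Summing over $u\le v$ and applying Minkowski's inequality,
\[
\sqrt{\beta_v}\le\Big(\sum_{j\ne*}Y_j^vk_j\Big)^{1/2}+c\Big(\Lambda_v\ell\sum_{j\ne*}\sum_{u\le v}z_j^u\epsilon_{j,u}^2\Big)^{1/2}.
\]
Since $Y_j^v\le N_j$, the first sum is bounded by \eqref{eq:kj}. By the same inequality and \eqref{eq:sums}, the double sum is at most $cK\ell^2$.
\end{proof}

We can now bound the true cost of the plans.

\begin{lem}\label{lem:plan}
The quantity $D=\sum_{j\ne*}Y_j^m\Delta_j$ satisfies $\sqrt D\le\sqrt{C^*\log T}+c\sqrt{KH}\,\ell^2$.
\end{lem}

\begin{proof}
We may assume $m\ge1$. By \eqref{eq:lip}, \eqref{eq:counts} and \eqref{eq:optimism}, $\Delta_j\le\Delta_j(P^u)+c\sqrt{\ell/N_j(u)}$. Multiply by $z_j^u$ and sum over $j$ and $u$. Using \eqref{eq:optimism}, \eqref{eq:sums} and the Cauchy--Schwarz bound $\sum_{j\ne*}\sqrt{Y_j^m}\le\sqrt{HD}$, we get
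\[
D\le C^*\beta_m+9K\sum_{u\le m}\frac{b_u}{\log t_u}+c\sqrt{\ell HD}.
\]
Lemma~\ref{lem:info} gives $\beta_u\le B\log t_u$ with $B=cK\ell^3$. Therefore
\[
\sum_{u\le m}\frac{b_u}{\log t_u}\le\sum_{u\le m}\frac{b_u}{\max\{1,\beta_u/B\}}\le B(1+\log\log T)\le cK\ell^4 .
\]
Solving the quadratic inequality for $\sqrt D$ and using Lemma~\ref{lem:info} again,
\[
\sqrt D\le\sqrt{C^*\log T}+c\sqrt{KC^*\Lambda_m\ell^3}+cK\ell^2+c\sqrt{\ell H}.
\]
Lemma~\ref{lem:cost} and $C^*\le H/2$ give $C^*\Lambda_m\le cH\ell$. Since $K\le H$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $G_0$ be the regret incurred by the warm-up during the first $T$ rounds. Let $G(n)$ be the regret of the first $n$ duels of the second run of Versatile-DB; it is nondecreasing in $n$. By Lemma~\ref{lem:xi}(iii),
\begin{equation}\label{eq:decomp}
R_T\le G_0+\min\{K,T\}+\xi^{32}+R',
\end{equation}
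where $R'$ is the regret of the Guard, Eliminate and Plan steps that begin with $t<T$.

\emph{The size of $S$.} Each regular Plan step adds one to some $Y_j$ with $j\ne*$, so $m\le HD$. Lemmas~\ref{lem:elim} and~\ref{lem:plan} then give
\[
S\le s_*+1+cH^2\ell+HD\le2\xi+cH^3\ell^4\log T .
\]
Since $\ell^4\le c(SH\log T)^{1/5}$, either $S\le4\xi$ or $S\le\bar S:=\lceil c(H\log T)^4\rceil$.

\emph{Proof of \eqref{eq:main}.} If $S\le4\xi$, then $R'\le S^2+2+KS\le48\xi^2$. If $S\le\bar S$, then $\ell\le c\lambda$ and there are at most $\bar S^2$ Guard steps. The Plan steps pull arm $j$ at most $\lceil y_j\rceil\le Y_j^m+s_*+1$ times, where $y_j$ is its final quota. In both cases, Lemmas~\ref{lem:elim} and~\ref{lem:plan} give
\[
R'\le48\xi^2+G(\bar S^2)+cK(\xi+H)+cH\lambda+\Big(\sqrt{C^*\log T}+c\sqrt{KH}\,\lambda^2\Big)^2 .
\]
By Proposition~\ref{prop:vdb}, $\E[G_0]\le cKH$ and $\E[G(\bar S^2)]\le cH\lambda$. Taking expectations in \eqref{eq:decomp} proves \eqref{eq:main}.

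\emph{Proof of \eqref{eq:main2}.} If $T\le2^{K+1}$, all rounds belong to the warm-up, and $\E[R_T]\le cH\log T\le cH\psi$. Otherwise both $K$ and $\sqrt{K\log T}$ are at most $2\psi$. Expanding \eqref{eq:main} and using $C^*\le H/2$ gives \eqref{eq:main2}.

\emph{The worst-case bound.} Lemma~\ref{lem:xi} and \eqref{eq:decomp} do not require strictness. The warm-up and the Guard steps each contribute at most $c\sqrt{KT}$ in expectation. An Eliminate step requires $s<\sqrt T$, so there are at most $\sqrt T$ of them. A Plan step requires $K\le s<T^{1/32}$, so these steps make at most $T^{1/16}$ pulls in total. Hence $\E[R_T]\le c\sqrt{KT}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
By \eqref{eq:main}, $\E[R_T]\le(1+\varepsilon/2)C^*\log T+B\lambda^4$ with $B=cKH/\varepsilon\ge1$. Write $H\log T=uv$, where $u=80BH/(\varepsilon C^*)$. Then
\[
\lambda^4\le8\log^4u+8\log_+^4v\le8\log^4u+40v,
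\]
and $40Bv=\frac\varepsilon2C^*\log T$. Finally, $K\le H$ and $C^*\le H/2$ give $u\le c\,(H^2/(\varepsilon C^*))^2$.
\end{proof}

We finish with the comparison of the two leading constants.

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
By \eqref{eq:lip} and \eqref{eq:metrics}, $\kappa_i\ge2\Delta_i^2$. Every challenger $i$ has $\KL(P_i,Q_i)\ge\kappa_i$, so $x_i=1/\kappa_i$ is feasible. Hence $C^*\le\CX\le H/2$.

For $L=2$ we have $2g(p,q)=p(2)-q(2)$. For $L=3$ we have
\[
2g(p,q)=(1-p(1))(1-q(3))-(1-p(3))(1-q(1)),
\]
so $g(p,q)\ge0$ exactly when the score $(1-p(1))/(2-p(1)-p(3))$ is at least the corresponding score of $q$. In both cases the relation $g\ge0$ is transitive. Thus, if $L\le3$ or $K=2$, and if $\kappa_i<\infty$, replacing only $P_i$ by the minimizer in $\kappa_i$ gives an element of $\cA(P,0)$. This forces $x_i\ge1/\kappa_i$, so $C^*=\CX$.

For the instance \eqref{eq:example}, the choice $q=(\delta_1+\delta_L)/2$ shows that $\kappa_2\le4\Delta^2$, so $\CX\ge1/(4\Delta)$. Now let $x_2=128/w^2$, $x_3=8/w$, and $x_j=8$ for $j>3$. This allocation costs at most $132/w+4K$, and it remains to check that it is feasible.

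A challenger $j\ge3$ is covered because $\kappa_j\ge1/8$. For challenger 2 we may assume $\KL(P_2,Q_2)<w^2/128$, so that $\|P_2-Q_2\|\le w/16$. Then $g(Q_2,Q_3)\ge0$ implies
\[
-\frac w8\le2g(P_2,Q_3)\le\frac{Q_3(1)-Q_3(L)}2 .
\]
So either $Q_3(1)\ge w/4$ or $Q_3(L)\le w/2$. The inequality $\kl(u,v)\ge(u-v)^2/(2\max\{u,v\})$ gives $\KL(W_w,Q_3)\ge w/8$ in both cases.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the usual change of measure, which follows from the chain rule and data processing \citep[see][]{GMS19}. Stop an algorithm at a stopping time bounded by $T$, let $n'_j$ be the number of pulls of arm $j$ up to then, and let $E$ be an event determined by the stopped history. If all $\KL(P_j,Q_j)$ are finite, then
\begin{equation}\label{eq:com}
\sum_j\E_P[n'_j]\,\KL(P_j,Q_j)\ge\kl\big(\PP_P[E],\PP_Q[E]\big)\ge\PP_P[E]\log\frac1{\PP_Q[E]}-\log2 .
\end{equation}
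Let $n_j$ be the number of pulls of arm $j$ in all $T$ rounds.

\begin{lem}\label{lem:com}
Let $P$ be strict with $\rho>0$, let $Q\in\cA(P,0)$, and let $\sigma\in(0,\frac12]$. There is a strict instance $Q^\sigma$, whose nonzero gaps are at least $\rho\sigma^2/2$, such that every algorithm satisfies, with $M=\sum_{j\ne*}\E_P[n_j]$,
\[
\sum_{j\ne*}\E_P[n_j]\,\KL(P_j,Q_j)\ge\Big(1-\frac{2M}T\Big)_+\log_+\frac{\rho\sigma^2T}{4\,\E_{Q^\sigma}[R_T]}-2\sigma M-\log2 .
\]
\end{lem}

\begin{proof}
Let $i$ be a challenger. Put $Q^\sigma_*=P_*$, $Q_i^\sigma=Q_i^\uparrow$, and $Q_j^\sigma=Q_j^\downarrow$ for the other arms. By \eqref{eq:mix}, arm $i$ is the winner of $Q^\sigma$ with the stated gaps. For $E=\{n_*\ge T/2\}$, Markov's inequality gives $\PP_P[E]\ge1-2M/T$ and $\PP_{Q^\sigma}[E]\le4\,\E_{Q^\sigma}[R_T]/(\rho\sigma^2T)$. Now apply \eqref{eq:com} and \eqref{eq:mixkl}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gl}]
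By Lemma~\ref{lem:cost} we may assume $\rho>0$. We may also assume that the lower limit is finite. Take a sequence of horizons that attains it and along which $\E_P[n_j]/\log T\to x_j$ for all $j\ne*$. For $Q\in\cA(P,0)$, Lemma~\ref{lem:com} and consistency give $\sum_jx_j\KL(P_j,Q_j)\ge1-2\sigma\sum_jx_j$. Letting $\sigma\to0$ shows that $x\in\cX(P,0)$.
\end{proof}

Let $P^0$ be the instance \eqref{eq:example} with $w\le1/8$, and let $\theta\in(0,1]$. For $k\ge3$, let $P^k$ be obtained from $P^0$ by giving arm $k$ the distribution $W_{(1+\theta)w}$. The next lemma shows that, in $P^k$, weight on the other witnesses is wasteful.

\begin{lem}\label{lem:exchange}
Let $x\in\cX(P^k,0)$ and $X=\sum_{j\ge3,\,j\ne k}(x_j-8)_+$. If $X\ge16$, then
\[
\sum_{j\ne1}x_j\Delta_j(P^k)\ge C^*(P^k)+\frac{\theta X}8 .
\]
\end{lem}

\begin{proof}
Let $I=\{j\ge3:j\ne k,\ x_j>8\}$. Define $x'$ by $x'_j=8$ for $j\in I$, by $x'_k=x_k+X/(1+\theta)$, and by $x'_j=x_j$ otherwise. The gaps of the witnesses are at least $1/4$, and that of $k$ is the smallest among them. So $x'$ is cheaper than $x$ by at least $\frac14X\theta/(1+\theta)\ge\theta X/8$. It remains to show that $x'$ is feasible.

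Let $Q\in\cA(P^k,0)$ have challenger $i$. If $i\in I\cup\{k\}$, then $x_i'\ge8\ge1/\kappa_i$, and the constraint holds. Otherwise define
\[
f(v)=\min\{\KL(W_v,q):g(Q_i,q)\ge0\}.
\]
This function is convex, because $\KL$ is jointly convex and the constraint is linear in $q$. Also $f(0)=0$, because $g(Q_i,\delta_2)\ge g(Q_i,\delta_3)\ge0$. Hence
\[
\KL(P_k^k,Q_k)\ge f((1+\theta)w)\ge(1+\theta)f(w),\qquad \KL(P^k_j,Q_j)\ge f(w)\quad(j\in I).
\]
It follows that
\[
\sum_{j\ne1}x'_j\KL(P^k_j,Q_j)\ge\sum_{j\notin I\cup\{1\}}x_j\KL(P_j^k,Q_j)+\sum_{j\in I}x_jf(w)\ge1 .
\]
The last inequality is the constraint on $x$ for the alternative in which each $Q_j$, $j\in I$, is replaced by the minimizer in $f(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
A=10^5,\quad c_0=A^{-2},\quad w=\frac1{AK},\quad \Delta=\frac wA,\quad \theta=\frac{\psi}{4\log T},\quad m=\Big\lceil\frac{\log T}{40w}\Big\rceil,\quad \omega=\log(K\log T).
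\]
Below, $o(1)$ denotes a quantity that tends to zero as $c_1\to\infty$, uniformly over $K$, $L$ and $T\ge K^{c_1}$. In particular, $\omega/\psi=o(1)$. We take $c_1$ large.

Suppose, for a contradiction, that an algorithm satisfies
\begin{equation}\label{eq:contra}
\E[R_T]\le C^*\log T+c_0H\psi
\end{equation}
on all strict instances whose nonzero gaps are at least $(K\log T)^{-4}$. All instances used below have this property. On all of them, \eqref{eq:contra} and $C^*\le H/2$ give $\E[R_T]\le H\log T$.

The instances $P^0$ and $P^k$ have $H\le2/\Delta=2A^2K$. Under each of them, the expected number of pulls of arms other than 1 is thus at most $\bar M=2A^4K^2\log T$. We write $\E_0$ and $\E_k$ for the corresponding expectations.

\emph{Step 1: the witnesses are pulled often under $P^0$.} Lemma~\ref{lem:compare} and \eqref{eq:contra} give $\E_0[R_T]\le137\log T/(A\Delta)$. Hence $\E_0[n_2]\le137\log T/(A\Delta^2)$. Consider the instance
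\[
Q_1=\delta_3,\qquad Q_2=(\tfrac12-\Delta)\delta_1+(\tfrac12+\Delta)\delta_L,\qquad Q_j=(1-2w)W_w+2w\delta_1\quad(j\ge3).
\]
Its winner is arm 2, since $g(Q_2,Q_1)=\Delta$ and, for $j\ge3$,
\[
2g(Q_2,Q_j)=(1-2w)\big(2\Delta-w(\tfrac12+\Delta)\big)+2w(\tfrac12+\Delta)\ge\frac w2 .
\]
Moreover, $\KL(P^0_2,Q_2)\le16\Delta^2$ and $\KL(W_w,Q_j)\le4w$.

Stop at the $m$-th pull of a witness, or at time $T$ if that comes first. Let $n_W=\sum_{j\ge3}n_j$. The event $E=\{n_W<m,\ n_1\ge T/2\}$ is determined by the stopped history, and $\PP_Q[E]\le2K\log T/(\Delta^2T)=T^{-1+o(1)}$. The left side of \eqref{eq:com} is at most
\[
\frac{16\cdot137}A\log T+4wm\le\frac18\log T+1 .
\]
So $\PP_0[E]\le\frac18+o(1)$. Since $\PP_0[n_1<T/2]\le2\bar M/T=o(1)$, we conclude that $\PP_0[n_W\ge m]\ge\frac12$.

\emph{Step 2: the better witness is not found.} Let $n_j'$ be the stopped counts, and choose $k\ge3$ to minimize $\E_0[n_k']$. Then $\E_0[n'_k]\le m/(K-2)\le2m/K$. There are at least two witnesses, so $Y=\sum_{j\ge3,\,j\ne k}n'_j\in[0,m]$ has $\E_0[Y]\ge m/4$.

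We have $\KL(W_w,W_{(1+\theta)w})\le\frac43\theta^2w$, $m\le\log T/(20w)$ and $\theta^2\le K/(16\log T)$. The left side of \eqref{eq:com} for the pair $(P^0,P^k)$ is therefore at most $1/120$. By Pinsker's inequality, the two laws of the stopped history are within $1/8$ in total variation. Hence
\begin{equation}\label{eq:waste}
\sum_{j\ge3,\,j\ne k}\E_k[n_j]\ge\E_k[Y]\ge\frac m8\ge\frac{AK\log T}{320}.
\end{equation}

\emph{Step 3: the excess regret under $P^k$.} Apply Lemma~\ref{lem:com} to $P^k$, for which $\rho=1$, with $\sigma=1/\bar M$. The instances $Q^\sigma$ have nonzero gaps at least $\sigma^2/2\ge(K\log T)^{-4}$, so $\E_{Q^\sigma}[R_T]\le2K\log T/\sigma^2$. The lemma therefore shows that $x_j=\E_k[n_j]/\beta$ defines an element of $\cX(P^k,0)$, where
\[
\beta=\log T-c\,\omega\in[\tfrac12\log T,\ \log T].
\]
By \eqref{eq:waste}, the quantity $X$ of Lemma~\ref{lem:exchange} is at least $AK/320-8K\ge300K$. With $C^*$ and $H$ evaluated at $P^k$, that lemma gives
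\[
\E_k[R_T]\ge\beta C^*+\frac{\beta\theta X}8\ge C^*\log T-cH\omega+4K\psi\ge C^*\log T+\big(2c_0-o(1)\big)H\psi .
\]
This contradicts \eqref{eq:contra} when $c_1$ is large enough.
\end{proof}

\end{document}
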